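\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Gs}{G_{\rm s}}
\newcommand{\Gd}{G_{\rm d}}
\newcommand{\Ds}{D_{\rm s}}
\newcommand{\Dd}{D_{\rm d}}
\newcommand{\QH}{\texttt{QHetFed}}
\newcommand{\HL}{\texttt{Hier-Local-QSGD}}
\allowdisplaybreaks

\begin{document}
\title{Tight Optimality Gaps for Quantized Hierarchical Federated Learning}
\author{Claude}
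\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the worst-case error floor of hierarchical federated learning with quantized links and heterogeneous data under the Polyak--\L{}ojasiewicz (PL) inequality. The existing bound for QHetFed contains a heterogeneity term that no choice of learning rate reduces. We replace it by a floor that vanishes with the learning rate. For equally sized device sets and condition number at least $36$, we prove a lower bound that matches this floor in all parameters simultaneously. We also determine the best convergence rate attainable with nonincreasing learning rates, without logarithmic factors. The results cover Hier-Local-QSGD, FedPAQ and FedAvg as well. They show that quantization and heterogeneity multiply each other at both layers, and that client drift costs a condition number more under the PL inequality than under strong convexity.
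\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets the devices of an Internet of Things (IoT) network train one model while keeping their data \cite{mcmahan}. In a large network, devices report to edge servers, which report less often to a cloud server. Messages are quantized on both links, and the data differ between devices and between sets of devices. Each of these features limits the accuracy reached with a given learning rate, and a designer needs to know by how much.

Azimi-Abarghouyi and Fodor \cite{source} proposed \QH{} for this setting. Their main theorem bounds its optimality gap by a geometrically decaying term plus an error floor. That floor is at least $G^2/(2\delta)$, where $G$ measures heterogeneity and $\delta$ is the PL constant. The same level is guaranteed to one device that runs gradient descent on its own data and never communicates. In this paper, we find the true order of the floor.

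\subsection{State of the Art}
Quantized hierarchical FL is analyzed for homogeneous data in \cite{letaief}, which introduces \HL. The extension to many layers in \cite{multi} also assumes that each device samples unbiased gradients of the global loss. Without quantization, \cite{wang} gives stationarity bounds whose heterogeneity terms vanish with the learning rate. We adopt its idea of measuring heterogeneity separately at the level of sets. Heterogeneity can also be corrected by changing the algorithm \cite{scaffold,mtgc}, which is a different question from ours. For one server, quantized local updates are studied in \cite{fedpaq,fedcom}, and a product of compression variance and heterogeneity is known to appear in the error \cite{fedcom,artemis}.

Lower bounds for local training have mainly concerned convex losses. They rest on client drift \cite{scaffold,koloskova,woodworth} and on the bias that noise induces in the iterates \cite{glasgow}. Recent results include nearly tight convex rates under second-order heterogeneity \cite{patel} and the exact deterministic bias for strongly convex quadratics \cite{mwang}. Under the PL inequality \cite{karimi} with smoothness constant $L$, the deterministic oracle complexity is settled in \cite{yue}. For gradient variance $\sigma^2$ and accuracy $\epsilon$, \cite{masiha} proves that $\Omega(L\sigma^2/(\delta^2\epsilon))$ stochastic gradients are needed. This accounts for the plain sampling term of our rate, but it does not address drift or quantization. We know of no earlier matching bounds for a quantized hierarchy, or for the drift terms of \texttt{FedAvg} under the PL inequality.

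\subsection{Contributions}
\textit{Vanishing Error Floor:} Theorem~\ref{upper} replaces the term $G^2/(2\delta)$ of \cite[Theorem 1]{source} by terms of first and second order in the learning rate. It also reduces the order of the noise term caused by local steps.

\textit{Matching Lower Bound:} Theorem~\ref{lower} shows that every term of the new floor is necessary. One explicit construction attains all of them, with local losses that differ only by linear functions.

\textit{Optimal Rate:} Lemma~\ref{rate} gives the best worst-case rate over nonincreasing learning rates. To our knowledge, its lower bound is new even for \texttt{FedAvg}.

\textit{Insights:} The effects of quantization and heterogeneity are not independent, contrary to \cite[Remark 3]{source}. In addition, \cite[Theorem 1]{source} fails near the largest learning rates it permits, so its conditions have to be tightened.

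\section{Hierarchical Scheme}
\subsection{Learning Algorithm}
There are $C$ sets of devices. Set $l$ has one edge server and $N_l$ devices. Write $N=\sum_lN_l$, $p_l=N_l/N$, $p_{\max}=\max_lp_l$ and $N_{\min}=\min_lN_l$. Device $n$ of set $l$ has the empirical loss $F_n^l$. Except in Corollary~\ref{weak}, the datasets have equal sizes, so the set losses and the global loss are
\begin{align}
F^l=\frac1{N_l}\sum_nF_n^l,\qquad F=\sum_lp_lF^l .
\end{align}

We treat a family of algorithms indexed by integers $\tau\ge0$ and $1\le h\le\gamma$. A global iteration consists of $\tau+1$ blocks of lengths $h_1=\dots=h_\tau=h$ and $h_{\tau+1}=\gamma$. It has $K=\tau h+\gamma$ gradient steps in total. Given the global model $\bw_t$ and the learning rate $\mu$, it runs as follows.
\begin{enumerate}
\item Every edge server sets $\bw^l=\bw_t$.
\item In block $j$, each device of set $l$ starts from $\bw^l$ and takes $h_j$ mini-batch gradient steps. With $\bU_{n,j}^l$ denoting the sum of these $h_j$ stochastic gradients, the edge server updates
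\begin{align}
\bw^l\leftarrow\bw^l-\frac{\mu}{N_l}\sum_nQ_1(\bU^l_{n,j}).
\end{align}
\item After the last block, with $\bW_l=(\bw_t-\bw^l)/\mu$, the cloud server forms
\begin{align}
\bw_{t+1}=\bw_t-\mu\sum_lp_lQ_2(\bW_l).
\end{align}
\end{enumerate}
The choice $h=1$ is \QH, and $h=\gamma$ is \HL. Taking $\tau=0$, $C=1$ and $Q_2$ equal to the identity gives \texttt{FedPAQ} with full participation, and hence also \texttt{FedAvg}. Every mini-batch and every quantizer call uses fresh randomness.

\textbf{Assumption 1 (Quantizers):} For $i=1,2$ and all $\bx$, we have $\E Q_i(\bx)=\bx$ and $\E\|Q_i(\bx)-\bx\|^2\le q_i\|\bx\|^2$.

It does not matter whether a message is a gradient sum or a model difference, since $\bx\mapsto-Q_i(-\mu\bx)/\mu$ satisfies the same assumption.

\subsection{Convergence Analysis}
\begin{definition}\label{het}
The data have device heterogeneity at most $G$ and set heterogeneity at most $\Gs\le G$ if, for all $n,l,\bw$,
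\begin{align}
\|\nabla F_n^l(\bw)-\nabla F(\bw)\|\le G,\qquad\|\nabla F^l(\bw)-\nabla F(\bw)\|\le\Gs .
\end{align}
\end{definition}
Here $G$ is the metric of \cite{source}, and $\Gs=G$ is always a valid choice.

\textbf{Assumption 2 (Smoothness):} Every $\nabla F_n^l$ is $L$-Lipschitz.\footnote{In \cite{source}, smoothness is stated for $F$ and applied to $F_n^l$ in the proof. Corollary~\ref{weak} covers the weaker hypothesis.}

\textbf{Assumption 3 (Sampling Noise):} A mini-batch gradient with batch size $B$ is unbiased for $\nabla F_n^l$ and has variance at most $\sigma_B^2=\sigma^2/B$.

\textbf{Assumption 4 (PL Inequality):} With $F^*=\min F$, there is $0<\delta\le L$ such that $\|\nabla F(\bw)\|^2\ge2\delta(F(\bw)-F^*)$ for all $\bw$.

Let $\Delta_t=\E F(\bw_t)-F^*$. For an integer $i\ge0$, put
\begin{align}
u(i)=\sqrt{i^2G^2+i\sigma_B^2},\qquad A(i)=i\sigma_B^2+q_1u(i)^2 .
\end{align}
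Two quantities govern the error. The first measures the variance injected in one global iteration:
\begin{align}
V=\frac{1+q_2}{N}\bigl(\tau A(h)+A(\gamma)\bigr)+q_2K^2\Gs^2\sum_lp_l^2 .
\end{align}
The second is the drift $D=\Ds+\Dd$, whose set and device parts are given by
\begin{align}
\Ds^2=\tau^2h^2\Gs^2+\frac CN\tau A(h),\qquad
\Dd=\frac1K\Bigl(\tau\sum_{i=0}^{h-1}u(i)+\sum_{i=0}^{\gamma-1}u(i)\Bigr).
\end{align}
The next two theorems show that the error floor has the order of
\begin{align}
\Phi(\mu)=\frac{L\mu V}{K\delta}+\frac{L^2\mu^2D^2}{\delta}.
\end{align}
Throughout, $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only.

\begin{theorem}\label{upper}
Let Assumptions 1--4 hold and put $\rho=(1+L\mu)^K$. If
\begin{align}\label{cond}
L\mu\le1,\qquad
L\mu\Bigl(\frac{(1+q_2)q_1\gamma}{N}+q_2Kp_{\max}\Bigr)\le\frac1{32},\qquad
\rho^2L\mu\sqrt{\frac{q_1hK}{N_{\min}}}\le\frac1{25},
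\end{align}
then $\Delta_{t+1}\le c\Delta_t+e$ for every $t$, and hence
\begin{align}
\Delta_T\le c^T\Delta_0+\frac{1-c^T}{1-c}\,e,
\end{align}
where
\begin{align}\label{ce}
c=1-\mu K\delta\,\frac{3-2L\mu}{2+4\mu K\delta},\qquad
e=\frac34\rho^2L\mu^2V+10\rho^6\mu K(L\mu D)^2 .
\end{align}
If also $L\mu K\le2$, then $e/(1-c)=O(\Phi(\mu))$. If $L\mu K\le1/6$, then $c\le1-\mu K\delta$ and $e\le28\mu K\delta\,\Phi(\mu)$, so that
\begin{align}\label{simple}
\Delta_T\le(1-\mu K\delta)^T\Delta_0+28\,\Phi(\mu).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

In the lower bound, global iteration $t$ may use its own learning rate $\mu_t$.

\begin{theorem}\label{lower}
Fix $\tau,h,\gamma,B,T$, equal set sizes $N_l=N/C$, and $L\ge36\delta>0$. Fix $q_1,q_2,\sigma\ge0$ and $0\le\Gs\le G$, with $\Gs=0$ if $C=1$ and $\Gs=G$ if $N=C$. Let
\begin{align}
\frac2{LK}\ge\mu_0\ge\dots\ge\mu_{T-1}>0,\qquad
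0<\mu_*\le\max\Bigl\{\mu_{T-1},\frac1{12\delta KT}\Bigr\}.
\end{align}
Then there are a sample loss, finite datasets, quantizers and an initial model that satisfy Definition~\ref{het} and Assumptions 1--4, and for which
\begin{align}
\Delta_0\le\Phi(\mu_*),\qquad\Delta_T\ge10^{-9}\,\Phi(\mu_*).
\end{align}
The lower bound also holds for any convex combination of the local and global models of the run.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
For a constant rate, take $\mu_*=\mu$. Where both theorems apply, the worst-case floor is $\Theta(\Phi(\mu))$. The decay exponent also has the right order, since noiseless, unquantized training on $F_n^l=\delta\|\bw\|^2/2$ gives $\Delta_T=(1-\mu\delta)^{2KT}\Delta_0$. The worst case is over all dimensions and all quantizers allowed by Assumption 1, and the dimension of our instance grows with $T$. The constants are not optimized.
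\end{remark}

\begin{corollary}\label{qh}
For \QH, where $K=\tau+\gamma$, the floor $\Phi(\mu)$ is within an absolute factor of
\begin{align}\label{floor}
&\frac{L\mu}{\delta}\Bigl[\frac{(1+q_1)(1+q_2)\sigma_B^2}{N}+\frac{(1+q_2)q_1(\tau+\gamma^2)G^2}{NK}+q_2K\Gs^2\sum_lp_l^2\Bigr]\nonumber\\
&\quad+\frac{L^2\mu^2}{\delta}\Bigl[\tau^2\Gs^2+\frac{C\tau}{N}\bigl((1+q_1)\sigma_B^2+q_1G^2\bigr)+\frac{\gamma(\gamma-1)^2(\gamma G^2+\sigma_B^2)}{K^2}\Bigr].
\end{align}
\end{corollary}
\begin{IEEEproof}
Set $h=1$. Only $\Dd$ needs an estimate, and it vanishes for $\gamma=1$. For $\gamma\ge2$, the bound $u(i)\ge\frac{i}{\gamma-1}u(\gamma-1)$ for $i<\gamma$ and the Cauchy--Schwarz inequality give, respectively,
\[
\tfrac14\gamma(\gamma-1)^2(\gamma G^2+\sigma_B^2)\le K^2\Dd^2\le\tfrac14\gamma(\gamma-1)^2(\gamma G^2+2\sigma_B^2).
\]
\end{IEEEproof}

\begin{remark}
The floor stated in \cite[Theorem 1]{source} is
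\begin{align}\label{old}
\frac{L\mu\sigma_B^2}{2\delta}\Bigl[\frac{(1+q_1)(1+q_2)}{N}+\frac{L\mu}{K}\Bigl(\frac CN(1+q_1)\tau\Bigl(\frac{\tau-1}2+\gamma\Bigr)+\frac{\gamma(\gamma-1)}2\Bigr)\Bigr]+\frac{G^2}{2\delta}.
\end{align}
Under \eqref{cond} and $L\mu K\le2$, each heterogeneity term of \eqref{floor} is $O(G^2/\delta)$. Its first two noise terms have the same order as in \eqref{old}, and its last one gains a factor $(\gamma-1)/K$. Thus \eqref{floor} never exceeds a constant multiple of \eqref{old}. For $G>0$, their ratio tends to zero with $\mu$.
\end{remark}

\begin{remark}
With $x=L\mu$, the conditions of \cite[Theorem 1]{source} read
\begin{align}\label{oldcond}
x^2\Bigl(\tau\gamma+\frac{\tau(\tau-1)}2+\frac{q_1K}{N_{\min}}\Bigr)+x\Bigl(\tau+\frac{(1+q_2)q_1}N+\tau q_2p_{\max}\Bigr)&\le1,\nonumber\\
x^2\frac{\gamma(\gamma-1)}2+x\gamma\Bigl(1+\frac{(1+q_2)q_1}N+q_2p_{\max}\Bigr)&\le1 .
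\end{align}
They imply $xK\le2$, so Theorem~\ref{lower} covers all these rates. They also give $x^2q_1K/N_{\min}\le1$ and bound the left side of the middle condition in \eqref{cond} by $2$. Hence $\mu/64$ satisfies \eqref{cond}. Example 1 in Section V shows that some reduction is unavoidable. Without quantization, \eqref{cond} is just $L\mu\le1$ for every $K$, although $\rho$ then grows exponentially in $L\mu K$.
\end{remark}

A term independent of $\mu$ enters our bound only when the datasets have unequal sizes or the local losses are not smooth.

\begin{corollary}\label{weak}
Let $F$ be the average of the $F_n^l$ weighted by arbitrary dataset sizes, and let $\bar F$ be their uniform average. Theorem~\ref{upper}, up to and including \eqref{ce}, holds with $\beta+L\mu D$ in place of $L\mu D$ in each of the following cases.

i) Assumption 2 holds, $G$ and $\Gs$ are measured from $\nabla\bar F$, and $\beta=\sup_{\bw}\|\nabla\bar F(\bw)-\nabla F(\bw)\|$.

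ii) Only $\nabla F$ is $L$-Lipschitz, $\beta=G$, and $V$ and $D$ are evaluated with zero heterogeneity.
\end{corollary}
\begin{IEEEproof}
Appendix A is written for general $\beta$ under \eqref{prop}. Take $\bb_n^l=\nabla F_n^l-\nabla\bar F$ in case i) and $\bb_n^l=\mathbf0$ in case ii).
\end{IEEEproof}

\section{Comparison with Model Aggregation at Both Layers}
As in \cite{source}, we compare \QH{} with \HL{} run with $\tau\ge2$ edge aggregations of $\gamma$ steps each. The latter is the member $(\tau-1,\gamma,\gamma)$ of our family, and we mark its quantities with a bar. In particular, $\bar K=\tau\gamma$. Both theorems apply to both schemes, so the comparison concerns their actual worst-case errors, up to constants.

\begin{lemma}\label{compare}
For every $\mu$, we have $\Phi(\mu)\le4\bar\Phi(\mu)$. On the other hand, $\bar V/\bar K^2\le\frac32V/K^2$.
\end{lemma}
\begin{IEEEproof}
Since $A(1)\le A(\gamma)/\gamma$ and $K\le\frac32\bar K$, we have $V/K\le\frac32\bar V/\bar K$. Also $\Ds\le2\bar D_{\rm s}$ because $\tau\le2(\tau-1)$, and $\Dd=(\gamma/K)\bar D_{\rm d}$. This proves the first claim. For the second, compare the coefficients of $\sigma_B^2$, $G^2$ and $\Gs^2$. The required inequalities are $\frac1{\tau\gamma}\le\frac3{2K}$ and $\frac1\tau\le\frac{3(\tau+\gamma^2)}{2K^2}$. The last one follows from $K^2\le(\tau+1)(\tau+\gamma^2)$.
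\end{IEEEproof}

\begin{remark}
At a common learning rate, the floor of \QH{} is never of larger order, in agreement with \cite{source}. Tuning the rates separately changes the picture. By Lemma~\ref{rate} below, the error after $T$ global iterations then depends on $V/K^2$ and $D/K$, and the first of these favors \HL. If device drift is the only error source, that is, $\sigma=q_1=q_2=\Gs=0$, $G>0$ and $\gamma\ge2$, then $(D/K)/(\bar D/\bar K)=\tau\gamma^2/(\tau+\gamma)^2$. In that case \QH{} is better for $\gamma\ll\sqrt\tau$ and worse for $\gamma\gg\sqrt\tau\gg1$.
\end{remark}

\section{Learning Rate and System Optimization}
We first optimize the learning rates. Define
\begin{align}
\Psi_T=\Phi\Bigl(\frac1{\delta KT}\Bigr)=\frac{LV}{\delta^2K^2T}+\frac{L^2D^2}{\delta^3K^2T^2}.
\end{align}
The upper bound below uses a constant phase followed by a decreasing phase, as in \cite{stich}.

\begin{lemma}\label{rate}
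Let $\mu$ satisfy \eqref{cond} and $L\mu K\le1/6$. Put $T_0=\lfloor T/2\rfloor$ and $\mu_t=\mu/(1+\mu K\delta\max\{t-T_0,0\}/3)$. Under Assumptions 1--4,
\begin{align}\label{tuned}
\Delta_T\le\exp(-\mu K\delta T_0)\Delta_0+3024\,\Psi_T .
\end{align}
Conversely, in the setting of Theorem~\ref{lower}, every nonincreasing sequence of rates with $L\mu_0K\le2$ has an instance with $\Delta_0\le\Psi_T$ and $\Delta_T\ge10^{-12}\Psi_T$.
\end{lemma}
\begin{IEEEproof}
The conditions \eqref{cond} are preserved when the rate decreases. With $\eta_t=\mu_tK\delta$, Theorem~\ref{upper} gives $\Delta_{t+1}\le(1-\eta_t)\Delta_t+28\eta_t\Phi(\mu_t)$. We claim that $\Delta_t\le\exp(-\mu K\delta T_0)\Delta_0+84\Phi(\mu_t)$ for $t\ge T_0$. At $t=T_0$ this follows from \eqref{simple}. Afterwards $\mu_{t+1}=\mu_t/(1+\eta_t/3)$, so
\[
\bigl(84(1-\eta_t)+28\eta_t\bigr)\Phi(\mu_t)=84\bigl(1-\tfrac23\eta_t\bigr)\Phi(\mu_t)\le\frac{84\,\Phi(\mu_t)}{(1+\eta_t/3)^2}\le84\,\Phi(\mu_{t+1}).
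\]
This proves the claim, and $\mu_T\le6/(\delta KT)$ gives \eqref{tuned}. For the converse, apply Theorem~\ref{lower} with $\mu_*=1/(12\delta KT)$, for which $\Psi_T/144\le\Phi(\mu_*)\le\Psi_T$.
\end{IEEEproof}

\begin{remark}
For one server and $K\ge2$ local steps, the optimal rate after the exponential transient is therefore
\begin{align}
\Theta\Bigl(\frac{L}{\delta^2NT}\Bigl(\frac{(1+q_1)\sigma_B^2}{K}+q_1G^2\Bigr)+\frac{L^2}{\delta^3T^2}\Bigl(G^2+\frac{\sigma_B^2}{K}\Bigr)\Bigr).
\end{align}
For $q_1=0$ and $\delta$-strongly convex local losses, each term can be reduced by the factor $L/\delta$, up to logarithms \cite{koloskova}. Under the PL inequality this is impossible, even with averaging of the iterates.
\end{remark}

We next choose $\tau$ and $\gamma$ for \QH. In the delay model of \cite{source}, a deadline $T_{\rm d}$ allows $T=\lfloor T_{\rm d}/(Kt_{\rm CP}+\tau t_{\rm DE}+t_{\rm EC})\rfloor$ global iterations. The three times refer to one gradient step, one device-to-edge message and one edge-to-cloud message. Consider any finite list of pairs $(\tau,\gamma)$ in the setting of Theorem~\ref{lower}. For long deadlines, Lemma~\ref{rate} shows that the pair with the smallest $\Psi_T$ is optimal in the worst case up to an absolute factor.

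The leading term of $\Psi_T$ has an explicit minimizer when $\tau\ge1$ is fixed, $t_{\rm CP}$ is negligible and $q_1G>0$. Put $\chi=(1+q_1)\sigma_B^2/(q_1G^2)$. Then
\begin{align}
\frac V{K^2}=\frac{(1+q_2)q_1G^2}{N}\Bigl(1+\frac{\chi-2\tau}{K}+\frac{\tau(\tau+1)}{K^2}\Bigr)+q_2\Gs^2\sum_lp_l^2 .
\end{align}
This is a quadratic in $1/K$. It decreases with $\gamma$ if $\chi\ge2\tau$. Otherwise its minimizer over real $\gamma\ge1$ is
\begin{align}
\gamma_{\rm opt}=\frac{\tau(2+\chi)}{2\tau-\chi}.
\end{align}
For this term, coarser device quantization and greater heterogeneity both call for fewer local steps.

\section{Exactly Solvable Examples}
We illustrate the results with three scalar instances of \QH{} that need no simulation. In all of them $\delta=L$, $\sigma=0$, $C=1$ and $x=L\mu\le1$. The quantizer $Q_i$ multiplies its input by $1+q_i$ with probability $1/(1+q_i)$ and returns zero otherwise.

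\textit{Example 1 (Learning rate conditions).} Let $F_n^l(w)=Lw^2/2$, $\tau=\gamma=1$, $x<1/3$, $q_1=0$ and $q_2=1/x-2$. Both inequalities in \eqref{oldcond} hold strictly, and \cite[Theorem 1]{source} asserts $\Delta_T\le(1-2x)^T\Delta_0$. However, $w_{t+1}=w_t-Q_2(x(2-x)w_t)$, which gives
\[
\Delta_T=\bigl(1-x^2(2-x)(3-x)\bigr)^T\Delta_0\ge(1-6x^2)^T\Delta_0 .
\]
At $x=0.1$ the true factor is $0.9449$, against the asserted $0.8$. Letting $x\to0$ shows that \eqref{oldcond} does not guarantee a factor $1-\Omega(\mu K\delta)$ with any absolute constant.

\textit{Example 2 (Quantization multiplies heterogeneity).} Let $F_n^l(w)=Lw^2/2\pm Gw$, with each sign on half of the devices, and let $\gamma=1$ and $q_2=0$. Each step maps $\E w^2$ to $(1-x)^2\E w^2+\mu^2q_1(L^2\E w^2+G^2)/N$. If $x(1+q_1/N)<2$, then
\[
\lim_{T\to\infty}\Delta_T=\frac{\mu\,q_1G^2}{2N\bigl(2-x(1+q_1/N)\bigr)} .
\]
Neither quantization nor heterogeneity causes any limiting error alone.

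\textit{Example 3 (Unequal datasets).} Let $F_n^l(w)=Lw^2/2+b_nw$ and $q_1=q_2=0$. Suppose that the $b_n$ have size-weighted mean zero and uniform mean $\beta\ge0$. The global model follows gradient descent on $\bar F$, so $\Delta_T\to\beta^2/(2\delta)$. The extra term in Corollary~\ref{weak}~i) is therefore necessary.

\section{Conclusions}
We showed that the error floor of quantized hierarchical FL under the PL inequality is governed by one variance and one drift quantity, and that it vanishes with the learning rate. A single construction proves that both quantities enter with the right order. This also fixes the optimal rate of these algorithms under nonincreasing learning rates. The upper bound holds for arbitrary set sizes. We have not proved tightness for unequal set sizes, for $L<36\delta$, for $L\mu K>2$, or for learning rates that may increase.

\appendices
\section{Proof of Theorem 1}
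We compare each global iteration with centralized gradient descent from the same point, a technique used for deterministic FL in \cite{adaptive}. Besides Assumptions 1, 3 and 4 and the smoothness of $F$, we use only the following property. For each $\bz$ there are vectors $\bb_n^l(\bz)$ with total sum zero, norms at most $G$, and set means $\bb^l(\bz)$ of norm at most $\Gs$, such that
\begin{align}\label{prop}
\|\nabla F_n^l(\bw)-\nabla F(\bz)-\bb_n^l(\bz)\|\le L\|\bw-\bz\|+\beta\quad\text{for all }\bw .
\end{align}
Under Assumption 2 it holds with $\bb_n^l=\nabla F_n^l-\nabla F$ and $\beta=0$.

\textit{Step 1: Decomposition.} Condition on $\bw_t$, and write $|\mathbf X|=(\E\|\mathbf X\|^2)^{1/2}$ and $x=L\mu$. All second moments below are finite, since the gradients grow at most linearly. Define the deterministic quantities
\[
\bz_0=\bw_t,\quad\bz_{k+1}=\bz_k-\mu\nabla F(\bz_k),\quad a_k=\|\nabla F(\bz_k)\|,\quad\bar a^2=\frac1K\sum_{k<K}a_k^2 .
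\]
For a step $0\le k<K$, let $j(k)$ be the number of completed blocks and put $i(k)=k-j(k)h$. Then $\sum_ku(i(k))=K\Dd$.

Fix a set $l$, and suppress its index where possible. Device $n$ computes its stochastic gradient of step $k$ at a point $\bw_{n,k}$. We write this gradient as
\[
\nabla F(\bz_k)+\bb_n(\bz_k)+\br_{n,k}+\boldsymbol\nu_{n,k},\qquad\|\br_{n,k}\|\le L\|\bw_{n,k}-\bz_k\|+\beta,
\]
where $\boldsymbol\nu_{n,k}$ is the sampling noise. Let $\boldsymbol\eta_{n,j}=Q_1(\bU_{n,j})-\bU_{n,j}$ and $\boldsymbol\zeta_l=Q_2(\bW_l)-\bW_l$. Listed in an order in which the algorithm can generate them, the vectors $\boldsymbol\nu,\boldsymbol\eta,\boldsymbol\zeta$ of all sets form a martingale difference sequence. They are therefore centered and mutually orthogonal in mean square.

Put $\epsilon_k=\max_n|\br_{n,k}|$ and $y_j=\sum_{k\in\text{block }j}(a_k+\epsilon_k)$. Since $\bb_n(\bz_k)$ is deterministic, $|\bU_{n,j}|\le u(h_j)+y_j$. Let $\bM_{l,j}$ be the sum of all $\boldsymbol\nu$ and $\boldsymbol\eta$ of set $l$ in the first $j$ blocks, divided by $N_l$. Orthogonality gives
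\[
|\bM_{l,j}|^2\le\frac1{N_l}\sum_{j'\le j}\Bigl(h_{j'}\sigma_B^2+q_1\bigl(u(h_{j'})+y_{j'}\bigr)^2\Bigr).
\]
Let $\theta_l=\sqrt{q_1/N_l}$. For any deterministic $\mathbf X$, the Euclidean triangle inequality now yields
\begin{align}\label{mart}
|\mathbf X+\bM_{l,j}|\le\Bigl(\|\mathbf X\|^2+\frac1{N_l}\sum_{j'\le j}A(h_{j'})\Bigr)^{1/2}+\theta_l\Bigl(\sum_{j'\le j}y_{j'}^2\Bigr)^{1/2}.
\end{align}

\textit{Step 2: The remainders.} Define
\[
Y_l'=\Bigl(\sum_{j\le\tau}y_j^2\Bigr)^{1/2},\qquad Y_l=\Bigl(\sum_{j\le\tau+1}y_j^2\Bigr)^{1/2},\qquad D_l^2=\tau^2h^2\Gs^2+\frac{\tau A(h)}{N_l},
\]
so that $\sum_lp_lD_l^2=\Ds^2$. With $j=j(k)$, and with $\br^l_{k'}$ the set mean of $\br_{n,k'}$, we have
\[
\frac{\bz_k-\bw_{n,k}}{\mu}=\Bigl[\sum_{k'<jh}\bb^l(\bz_{k'})+\bM_{l,j}\Bigr]+\sum_{k'=jh}^{k-1}\bigl(\bb_n(\bz_{k'})+\boldsymbol\nu_{n,k'}\bigr)+\Bigl[\sum_{k'<jh}\br^l_{k'}+\sum_{k'=jh}^{k-1}\br_{n,k'}\Bigr].
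\]
By \eqref{mart}, the first term has norm at most $D_l+\theta_lY_l'$. The other two have norms at most $u(i(k))$ and $\sum_{k'<k}\epsilon_{k'}$. Thus, with $P_l=\beta+xD_l+x\theta_lY_l'$,
\begin{align}\label{gron}
\epsilon_k\le P_l+xu(i(k))+x\sum_{k'<k}\epsilon_{k'} .
\end{align}
Set $Z_l=\rho^2(P_l+x\Dd)$. The partial sums $S_k=\sum_{k'<k}\epsilon_{k'}$ satisfy $S_{k+1}\le(1+x)S_k+P_l+xu(i(k))$, so $S_K\le\rho K(P_l+x\Dd)$. Substituting this in \eqref{gron} and using $1+xK\rho\le\rho^2$, we get
\begin{align}\label{eps}
\sum_{k<K}\epsilon_k\le\frac{KZ_l}{\rho},\qquad\epsilon_k\le xu(i(k))+Z_l .
\end{align}
Hence $y_j\le\sum_{k\in\text{block }j}a_k+h_jZ_l+xh_ju(h_j)$. Applying Cauchy--Schwarz within each block gives
\begin{align}
Y_l'&\le\sqrt{hK}\,(\bar a+Z_l)+xh\sqrt\tau\,u(h),\label{Y1}\\
Y_l&\le\sqrt{\gamma K}\,(\bar a+Z_l)+x\gamma\Bigl(\sum_ju(h_j)^2\Bigr)^{1/2}.\label{Y2}
\end{align}
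Insert \eqref{Y1} in the definition of $Z_l$. We have $\theta_l\sqrt\tau\,u(h)\le D_l$ and $1+xh\le\rho$, so the last condition in \eqref{cond} implies
\[
Z_l\le\rho^3\bigl(\beta+x(D_l+\Dd)\bigr)+\frac{\bar a+Z_l}{25}.
\]
Solving for $Z_l$ and taking the weighted root mean square over the sets, we obtain
\begin{align}\label{Z}
Z:=\Bigl(\sum_lp_lZ_l^2\Bigr)^{1/2}\le Z_*+\frac{\bar a}{24},\qquad Z_*=\frac{25}{24}\rho^3(\beta+xD).
\end{align}

\textit{Step 3: Cloud aggregation.} The vectors $\bb_n^l(\bz_k)$ cancel in the global average. Therefore
\[
\bw_{t+1}=\bz_K-\mu(\mathbf R+\bM),\qquad\mathbf R=\sum_lp_l\sum_{k<K}\br_k^l,\qquad\bM=\sum_lp_l(\bM_{l,\tau+1}+\boldsymbol\zeta_l),
\]
and $|\mathbf R|\le KZ/\rho$ by \eqref{eps}. Put $A_\Sigma=\tau A(h)+A(\gamma)$. Since $\bW_l=\sum_k(\nabla F(\bz_k)+\bb^l(\bz_k)+\br_k^l)+\bM_{l,\tau+1}$, \eqref{mart} and \eqref{eps} give
\[
|\bM_{l,\tau+1}|\le\sqrt{A_\Sigma/N_l}+\theta_lY_l,\qquad
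|\bW_l|\le\sqrt{K^2\Gs^2+A_\Sigma/N_l}+\theta_lY_l+K(\bar a+Z_l).
\]
By orthogonality, $|\bM|^2\le\sum_lp_l^2(|\bM_{l,\tau+1}|^2+q_2|\bW_l|^2)$. Let $\omega=(1+q_2)q_1\gamma/N+q_2Kp_{\max}$. The triangle inequality and $p_l^2/N_l=p_l/N$ yield
\begin{align}\label{M}
|\bM|&\le\sqrt V+\Bigl(\frac{(1+q_2)q_1}{N}\sum_lp_lY_l^2\Bigr)^{1/2}+K\sqrt{q_2p_{\max}}\,(\bar a+Z)\nonumber\\
&\le\rho\sqrt V+\sqrt{2K\omega}\,(\bar a+Z).
\end{align}
The second line uses \eqref{Y2}, the bound $\frac{(1+q_2)q_1}{N}\sum_ju(h_j)^2\le V$, and $1+x\gamma\le\rho$.

\textit{Step 4: Descent.} Smoothness gives $a_{k+1}\le(1+x)a_k$. Thus $a_K\le\rho a_k$ for every $k<K$, and $a_K\le\rho\bar a$. Put $v=\rho\sqrt{xV/K}$. We have $\E\bM=\mathbf0$, $\sqrt{xK}\le\rho/2$ and $\sqrt{2x\omega}\le1/4$. Smoothness at $\bz_K$ and \eqref{M} then give
\[
\frac{\E F(\bw_{t+1})-F(\bz_K)}{\mu K}\le\frac{a_K|\mathbf R|}{K}+\frac{x}{2K}\bigl(|\mathbf R|+|\bM|\bigr)^2\le\bar aZ+\frac12\Bigl(v+\frac{\bar a}4+\frac{3Z}4\Bigr)^2 .
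\]
By \eqref{Z}, $\bar aZ\le(\frac1{24}+\frac1{20})\bar a^2+5Z_*^2$. By \eqref{Z} and Cauchy--Schwarz with weights $\frac23,\frac14,\frac1{12}$, the last term is at most
\[
\frac12\Bigl(v+\frac{9\bar a}{32}+\frac{3Z_*}4\Bigr)^2\le\frac34v^2+\frac{81}{512}\bar a^2+\frac{27}8Z_*^2 .
\]
Since $\frac1{24}+\frac1{20}+\frac{81}{512}<\frac14$ and $\frac{67}8(\frac{25}{24})^2<10$, we conclude that
\begin{align}\label{one}
\E F(\bw_{t+1})-F^*\le\Gamma+\frac34\rho^2L\mu^2V+10\rho^6\mu K(\beta+xD)^2,\qquad\Gamma:=F(\bz_K)-F^*+\frac{\mu K}4\bar a^2 .
\end{align}

It remains to bound $\Gamma$. Gradient descent satisfies $F(\bz_{k+1})\le F(\bz_k)-\mu(1-x/2)a_k^2$, so
\[
F(\bw_t)-F^*\ge\Gamma+\frac{3-2x}4\mu K\bar a^2 .
\]
As $F(\bz_k)$ is nonincreasing, Assumption 4 gives $\bar a^2\ge2\delta(F(\bz_K)-F^*)$. Hence $\bar a^2\ge4\delta\Gamma/(2+\mu K\delta)$. Combining the two inequalities,
\[
\Gamma\le\Bigl(1-\frac{(3-2x)\mu K\delta}{2+(4-2x)\mu K\delta}\Bigr)\bigl(F(\bw_t)-F^*\bigr)\le c\,\bigl(F(\bw_t)-F^*\bigr).
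\]
Taking the full expectation in \eqref{one} proves $\Delta_{t+1}\le c\Delta_t+e$.

Finally, $e\le10\rho^6\mu K\delta\,\Phi(\mu)$ when $\beta=0$, and $\rho\le\exp(xK)$. If $xK\le2$, then $1-c\ge\mu K\delta/10$. If $xK\le1/6$, then $10\rho^6<28$ and $2x+4\mu K\delta\le1$, which gives $c\le1-\mu K\delta$. This proves the remaining claims.

\section{Proof of Theorem 2}
We construct a loss with one slow coordinate $a$. Any displacement in a second group of coordinates $\bv$ pushes $a$ away from its optimum. Drift and noise keep $\bv$ large enough for this push to stop the descent. The principle that fluctuations bias the iterates of a nonquadratic loss is taken from \cite{glasgow}. The use of fresh orthogonal coordinates is customary in oracle lower bounds.

Put $\lambda=L/6$, so that $6\delta\le\lambda$ and $\lambda\mu_tK\le1/3$. Define
\begin{align}\label{par}
r^2=\frac{\mu_*V}{48\lambda K},\qquad g=\frac\lambda8\max\Bigl\{\frac r2,\frac{\mu_*D}{24}\Bigr\},\qquad a_*=\frac g{6\delta}.
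\end{align}
Then $g^2=\max\{L\mu_*V/(73728K),\,L^2\mu_*^2D^2/1327104\}$, and so
\begin{align}\label{gsize}
\frac{\Phi(\mu_*)}{1.5\times10^6}\le\frac{g^2}\delta\le\frac{\Phi(\mu_*)}{73728}.
\end{align}

\textit{Step 1: The global loss.} The model is $\bw=(a,\bv,\mathbf f)$, where $a\in\mathbb R$, $\mathbf f\in\mathbb R^4$ and $\bv=(\bv^{(1)},\bv^{(2)},\bv^{(3)})\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{m+1}$. The integer $m$ is chosen below. With $\by=(a,\bv)$, let
\begin{align}
F=F_0-\frac\lambda4\psi,\qquad F_0=3\delta(a+a_*)^2+\frac\lambda2\|\bv\|^2,\qquad\psi=\frac{a\|\bv\|^2}{\|\by\|},
\end{align}
and $\psi=0$ at $\by=\mathbf0$. The loss $F$ does not depend on $\mathbf f$. With $\theta=a/\|\by\|$,
\begin{align}\label{dpsi}
\partial_a\psi=\frac{\|\bv\|^4}{\|\by\|^3}\ge\max\{0,\|\bv\|-|a|\},\qquad\nabla_{\bv}\psi=\theta(1+\theta^2)\bv .
\end{align}
The inequality follows from $(1+s^2)^{-3/2}\ge1-s$ for $s\ge0$, which holds because the left side is $1$-Lipschitz. Moreover, $\|\nabla\psi\|^2=(1-2\theta^2+5\theta^4)\|\bv\|^2\le4\|\bv\|^2$. In particular, $\psi$ is continuously differentiable at the origin.

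To check smoothness, write $\psi=a\|\by\|-a^3/\|\by\|$. Let $\hat\by=\by/\|\by\|$, and let $\be$ be the unit vector of the coordinate $a$. For $\by\ne\mathbf0$,
\[
\nabla^2\psi=(1+3\theta^2)(\be\hat\by^\top+\hat\by\be^\top)+\theta(\mathbf I-\hat\by\hat\by^\top)-6\theta\,\be\be^\top-\theta^3(3\hat\by\hat\by^\top-\mathbf I).
\]
Its norm is at most $8+1+6+2=17$. So $\nabla F$ is Lipschitz with constant $\lambda+17\lambda/4\le L$.

Since $|\psi|\le\|\bv\|^2$, we have
\begin{align}\label{Flow}
3\delta(a+a_*)^2\le F\le\tfrac32F_0,
\end{align}
and therefore $F^*=0$. Also $\frac\lambda4\|\nabla\psi\|\le\frac\lambda2\|\bv\|\le\frac12\|\nabla F_0\|$. Hence $\|\nabla F\|^2\ge\frac14\|\nabla F_0\|^2\ge3\delta F_0\ge2\delta F$, which is Assumption 4.

\textit{Step 2: Data and quantizers.} Let $\be_0,\dots,\be_m$ be the unit vectors of the coordinates $\bv^{(3)}$. Put $\Gd^2=G^2-\Gs^2$ and
\[
\bb_n^l=\frac1{\sqrt2}\Bigl(\Gs\cos\frac{2\pi l}C,\ \Gs\sin\frac{2\pi l}C,\ \Gd\cos\frac{2\pi n}{N_l},\ \Gd\sin\frac{2\pi n}{N_l}\Bigr).
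\]
Device $n$ of set $l$ holds $2m$ samples, whose losses are
\[
F(\bw)+\bigl\langle\bb_n^l,(\bv^{(1)},\bv^{(2)})+\mathbf f\bigr\rangle\pm\sigma\langle\be_i,\bw\rangle,\qquad1\le i\le m .
\]
Mini-batches consist of $B$ independent uniform samples. The global loss is $F$, the heterogeneities are $G$ and $\Gs$, and Assumptions 2 and 3 hold. The quantizers are
\[
Q_i(\bx)=\bx\pm\sqrt{q_i}\,\|\bx\|\,\be_I,
\]
with a uniform sign and an independent uniform index $I\in\{1,\dots,m\}$. They satisfy Assumption 1, and they commute in distribution with multiplication by scalars.

Start from $\bw_0=r\be_0$. By \eqref{par} and \eqref{gsize},
\[
\Delta_0=\frac{g^2}{12\delta}+\frac{\lambda r^2}2\le\frac{g^2}{12\delta}+\frac{128g^2}\lambda\le\frac{22g^2}\delta\le\Phi(\mu_*).
\]
The run draws $R=T(NKB+N(\tau+1)+C)$ independent indices. Take $m=R^2$. With probability at least $1/2$, all these indices are distinct, and we work on this event from now on. Every sampling noise then has norm $\sigma_B$. Every sampling noise and quantization error is supported on its own coordinates of $\bv^{(3)}$, in which all earlier models vanish.

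\textit{Step 3: The size of $\bv$.} Consider one global iteration with rate $\mu=\mu_t$, and use $j=j(k)$ and $i=i(k)$ as in Appendix A. By \eqref{dpsi}, $\nabla_{\bv}F$ equals $\bv$ times a scalar in $[\lambda/2,3\lambda/2]$. A local step therefore multiplies $\bv$ by a number in $[1-\frac32\lambda\mu,1]$, and then subtracts $\mu$ times the heterogeneity and noise vectors. A product of at most $K$ such numbers lies in $[1-\frac32\lambda\mu K,1]\subseteq[\frac12,1]$. Since aggregation uses nonnegative weights, unrolling the updates gives the following fact.

\begin{quote}
($\ast$) The $\bv$-part of each model is a linear combination of $\bv_t$, heterogeneity vectors, sampling noises and quantization errors. Each coefficient is between $\frac12$ and $1$ times the coefficient obtained by replacing all multipliers with $1$.
\end{quote}

The upload $\bU_{n,j'}^l$ of a block $j'$ has $\mathbf f$-part $h_{j'}\bb_n^l$. By ($\ast$), its squared norm on the coordinates sampled by the device in that block is at least $h_{j'}\sigma_B^2/4$. Thus $\|\bU^l_{n,j'}\|^2\ge u(h_{j'})^2/4$, and its quantization error has squared norm at least $q_1u(h_{j'})^2/4$. By ($\ast$) and orthogonality, every device at step $k$ satisfies
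\begin{align}\label{v3}
\|\bv_{n,k}^{(3)}\|^2\ge\frac14\|\bv_t^{(3)}\|^2+\frac{\mu^2}{16}\Bigl(i\sigma_B^2+\frac CNjA(h)\Bigr).
\end{align}

Next, let $\bb^{(1)}$ be the first half of $\bb_n^l$, which depends only on $l$. By ($\ast$), $\bv^{(1)}_{n,k}=c_1\bv_t^{(1)}-c_2\mu k\bb^{(1)}$ with $c_1,c_2\in[\frac12,1]$. A closed half-plane through the origin contains at least $\lfloor M/2\rfloor\ge M/3$ of any $M\ge2$ equally spaced unit vectors. So at least a third of the sets have $\langle\bv_t^{(1)},\bb^{(1)}\rangle\le0$, and their devices satisfy $\|\bv_{n,k}^{(1)}\|\ge\mu k\Gs/(2\sqrt2)$. The same argument applies to $\bv^{(2)}$ within one set, starting from the edge model at the beginning of the current block. It gives $\|\bv_{n,k}^{(2)}\|\ge\mu i\Gd/(2\sqrt2)$ for at least a third of the devices. These two claims are trivial when $C=1$ and $N_l=1$, respectively.

Let $s_k$ be the mean of $\|\bv_{n,k}\|$ over all $N$ devices, and let $\bar s=\frac1K\sum_ks_k$. By convexity of the Euclidean norm, $s_k^2$ is at least the sum of the squared means of the three partial norms. Since $k=jh+i$,
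\[
s_k^2\ge\frac{\mu^2}{72}\Bigl(k^2\Gs^2+i^2\Gd^2+i\sigma_B^2+\frac CNjA(h)\Bigr)\ge\frac{\mu^2}{72}\Bigl(\frac{j^2}{\tau^2}\Ds^2+u(i)^2\Bigr).
\]
The term with $\Ds$ is absent if $\tau=0$. Hence $s_k\ge\frac\mu{12}(\frac j\tau\Ds+u(i))$. The average of $j(k)/\tau$ over $k$ is $(h(\tau-1)/2+\gamma)/K$, which is at least $1/2$ because $\gamma\ge h$. Together with \eqref{v3}, this gives
\begin{align}\label{sbar}
\bar s\ge\max\Bigl\{\frac12\|\bv_t^{(3)}\|,\ \frac{\mu D}{24}\Bigr\}.
\end{align}

It remains to follow $\bv^{(3)}$ through the cloud aggregation. As in \eqref{v3}, the squared norm of $\bW_l$ on the coordinates drawn by the devices of set $l$ in this iteration is at least $A_\Sigma/(16N_l)$, where $A_\Sigma=\tau A(h)+A(\gamma)$. Its $\mathbf f$-part has squared norm $K^2\Gs^2/2$. The error of $Q_2$ has squared norm $q_2\|\bW_l\|^2$ and occupies another new coordinate. The coefficient of $\bv_t^{(3)}$ in $\bv_{t+1}^{(3)}$ is at least $1-\frac32\lambda\mu K$. Adding the orthogonal contributions, we find
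\begin{align}
\|\bv_{t+1}^{(3)}\|^2&\ge(1-3\lambda\mu K)\|\bv_t^{(3)}\|^2+\frac{\mu^2}{C}\Bigl(\frac{(1+q_2)A_\Sigma}{16N_l}+\frac{q_2K^2\Gs^2}2\Bigr)\nonumber\\
&\ge(1-3\lambda\mu K)\|\bv_t^{(3)}\|^2+\frac{\mu^2V}{16}.
\end{align}
If $\mu\ge\mu_*$, then $\mu^2V/16\ge3\lambda\mu Kr^2$, so the inequality $\|\bv_t^{(3)}\|\ge r$ is preserved. It holds at $t=0$, and the rates are nonincreasing. By \eqref{par} and \eqref{sbar}, we conclude that
\begin{align}\label{push}
\lambda\bar s\ge8g\quad\text{in every global iteration with }\mu_t\ge\mu_* .
\end{align}

\textit{Step 4: The slow coordinate.} The coordinate $a$ receives no sampling noise or quantization error, so aggregation averages it exactly. A local step maps it to
\begin{align}\label{astep}
a^+=(1-6\delta\mu)a-\mu g+\frac{\lambda\mu}4\partial_a\psi .
\end{align}
Suppose that $\mu=\mu_t\ge\mu_*$ and that the global model has $a_t\ge0$. Since $\partial_a\psi\ge0$, every local model at step $k$ has $a\ge-\mu kg$, and hence $|a|\le a+2\mu Kg$. Using \eqref{dpsi} and $\lambda\mu K\le1/3$ in \eqref{astep}, we get
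\[
a^+\ge\vartheta a+\mu\Bigl(\frac\lambda4\|\bv\|-\frac76g\Bigr),\qquad\vartheta=1-6\delta\mu-\frac{\lambda\mu}4 .
\]
Here $0<\vartheta\le1$ and $\vartheta^K\ge1-\frac54\lambda\mu K\ge\frac7{12}$. Average over the devices and iterate over the $K$ steps. By \eqref{push},
\[
a_{t+1}\ge\vartheta^Ka_t+\mu\sum_{k<K}\vartheta^{K-1-k}\Bigl(\frac\lambda4s_k-\frac76g\Bigr)\ge\frac{7\mu K}{48}(\lambda\bar s-8g)\ge0 .
\]
Since $a_0=0$, the global model keeps $a\ge0$ through all iterations with $\mu_t\ge\mu_*$. During these iterations, the local models have $a\ge-\mu_tKg\ge-a_*/3$.

If any iterations remain, then $\mu_{T-1}<\mu_*$, and so $\mu_*\le1/(12\delta KT)$. By \eqref{astep}, each remaining step satisfies $a^++a_*\ge(1-6\delta\mu_t)(a+a_*)$. There are at most $KT$ such steps, and the product of their factors is at least $1-6\delta\mu_*KT\ge1/2$.

Thus every model of the run has $a+a_*\ge a_*/2$, and so does every convex combination of these models. By \eqref{Flow}, its loss is at least $\frac34\delta a_*^2=g^2/(48\delta)$. This holds with probability at least $1/2$, and $F\ge0$ always. By \eqref{gsize}, the expected gap is at least $g^2/(96\delta)\ge10^{-9}\Phi(\mu_*)$, which completes the proof.

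\end{document}
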